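\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Eval}{\operatorname{Eval}}

\title{Key-Interval Oracles: Exact Any-Angle Pathfinding\\ on Square Grids in Subquadratic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact distances on a 4- or 8-connected map with $N$ cells can be stored in almost linear space and retrieved in polylogarithmic time. For any-angle movement, no bound polynomially better than the $N^2$ table appears to have been known. This paper gives one for square maps. On a real RAM, after polynomial preprocessing, exact any-angle queries take polylogarithmic time using $N^{7/4+o(1)}$ space for arbitrary grid vertices, and $N^{3/2+o(1)}$ space when both endpoints touch an obstacle. The proof has two parts. The visibility graph of every square map has $O(N^{3/2}\log^2N)$ edges, which is tight up to the logarithms. Distances can be stored in space almost linear in the visibility graph, by keeping only those intervals of a separator on which the first move changes. The exponent $3/2$ for obstacle endpoints is optimal unless set disjointness admits truly subquadratic space with subpolynomial query time. Under the same assumption, any-angle pathfinding has no almost-linear abstraction with subpolynomial query time.
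\end{abstract}

\section{Introduction}

In any-angle pathfinding, an agent travels between two vertices of a grid map along straight segments of arbitrary direction~\cite{theta}. One query on a map with $N$ cells takes near-linear time~\cite{HS}, and a table of all answers has $\Theta(N^2)$ entries. Applications that ask many queries on one map need something in between. For 4-connected movement, Sui's Key-Interval A*~\cite{sui} retains only the intervals at which free space changes its structure, and that paper proposes an any-angle version as future work. The underlying question is how much must be retained for exact queries to be fast. For 4- and 8-connected movement the answer is $N^{1+o(1)}$, because these maps reduce to planar graphs of linear size~\cite{jacm,MP}. Any-angle paths follow the visibility graph, which is not planar and whose size can grow quadratically in $N$~\cite{theta}.

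Practical any-angle methods prune the visibility graph~\cite{OL}, compress its first-move tables~\cite{eps}, or label it with hubs~\cite{ehl}. Two-point structures for general polygonal domains with $n$ vertices accept a continuum of endpoints. For logarithmic query time they use $O(n^{10+\varepsilon})$ space, or $O(n^{4+\varepsilon})$ when both endpoints lie on the boundary~\cite{BMS,wang}. To our knowledge, neither line of work gives truly subquadratic space together with polylogarithmic query time on worst-case square maps, even between obstacle corners.

This paper introduces the \emph{key-interval oracle} and determines its cost on $W\times H$ maps with $W\ge H$. The contributions are as follows.
\begin{enumerate}
\item The visibility graph of every map has average degree $O(W\log^2W)$, and $\Omega(W)$ is attained (Theorem~\ref{thm:vis}). Quadratic growth is therefore confined to very thin maps.
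\item Exact queries take polylogarithmic time on a real RAM, using space almost linear in the number of visibility edges (Theorems~\ref{thm:opt} and~\ref{thm:size}). Between vertices that touch an obstacle, the space is $(W^2H)^{1+o(1)}$. On square maps this is $N^{3/2+o(1)}$, and $N^{7/4+o(1)}$ suffices for all grid vertices. Preprocessing takes polynomial time.
\item For every fixed $\alpha\in(0,1]$ and $H=\lceil W^\alpha\rceil$, the bound $W^2H$ cannot be improved by a polynomial factor unless set disjointness has a truly subquadratic data structure with subpolynomial query time (Theorem~\ref{thm:lower}).
\end{enumerate}

Several tools are borrowed. The visibility bound uses the near-orthogonality of mean-zero strip functions, which goes back to Roth's work on the Heilbronn problem~\cite{roth} and is related to the high--low method~\cite{GSW,CPZ}. The oracle uses shortest-path separators~\cite{thorup}, first-move tables~\cite{botea}, and the sweep behind Klein's multiple-source shortest paths~\cite{klein}. It also adapts Voronoi point location in planar graphs~\cite{GMWW} and recursion on two candidates~\cite{LP}. Planar oracles owe their size to separators with few vertices. Here a separator may be crossed by a large fraction of all visibility edges, and key intervals provide the saving instead. Quadratic path costs appear in the planar lower bounds of Abboud and Dahlgaard~\cite{AD}. Our lower bound realizes such costs in almost linear area.

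\section{Preliminaries and Notation}

A map consists of $N=WH$ unit cells, each free or blocked, with $W\ge H$ and $W\ge2$. Cells outside the map are blocked. The free space $F$ is the union of the closed free cells. In particular, a path may pass between two blocked cells that touch diagonally. Two points \emph{see} each other if the segment between them lies in $F$. We write $|ab|$ for Euclidean distance and $\C(a,b)$ for the length of a shortest path in $F$.

\begin{definition}[Boundary Vertex and Corner]
A grid vertex in $F$ is a \emph{boundary vertex} if it touches a blocked cell. It is a \emph{corner} if a small neighborhood of it in $F$ is neither a disc nor a half-disc.
\end{definition}

Every corner is a boundary vertex. Shortest paths are polygonal and bend only at corners. They meet each cell in at most one segment, so finite distances are less than $2N$.

\begin{definition}[Terminal and Link]
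Let $X$ be a set of grid vertices in $F$ that contains all corners. Its members, the \emph{terminals}, are the permitted query endpoints. A \emph{link} is a segment in $F$ between two distinct terminals, at least one of which is a corner. Let $M$ be the number of terminals plus the number of links.
\end{definition}

Distances are sums of square roots, so exact statements refer to a real RAM with square roots. A word-RAM version with inverse-polynomial additive error is given after Corollary~\ref{cor:main}.

\section{Preprocessing}

Preprocessing divides the map along shortest paths and records where the first move toward each dividing path changes. Everything stored is charged to terminals and links, so we begin by counting links.

\subsection{Counting Links}

A line of sight that passes close to many blocked cells without entering any of them has an unusual surplus of near misses over hits. We measure this surplus by
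\[
\psi(t)=\begin{cases}-7&|t|\le 1/4,\\ 1&1/4<|t|\le 2,\\ 0&|t|>2,\end{cases}
\qquad\text{so that}\quad\int\psi=0 .
\]
Fix an abscissa $x_0$ and identify $(a,b)$ with the line $y=b+a(x-x_0)$. The \emph{offset} of a cell $c$ with center $(x_c,y_c)$ is $o_c(a,b)=y_c-b-a(x_c-x_0)$.

\begin{lemma}[Cancellation]\label{lem:cancel}
For every finite set $\mathcal Z$ of cells,
\[
\int_{-1}^{1}\int_{\mathbb R}\Bigl(\sum_{c\in\mathcal Z}\psi(o_c(a,b))\Bigr)^2\,db\,da=O(|\mathcal Z|).
\]
\end{lemma}

\begin{proof}
Let $w(a)=\max\{0,2-|a|\}$. Since $w\ge1$ on $[-1,1]$, it suffices to bound the integral over all $a$ with weight $w$. Let $\rho=\psi*\psi$. This function is bounded, even and supported on $[-4,4]$, and its integral is zero. Hence $\int\rho f=0$ whenever $f$ is affine on $[-4,4]$.

Expand the square and integrate over $b$. A pair of cells whose centers differ by $(i,j)$ contributes
\[
\int\rho(j-ai)\,w(a)\,da .
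\]
For $i=0$ this is $O(1)$, and it vanishes unless $|j|\le4$. For $i\neq0$ it equals
\[
\frac1{|i|}\int\rho(t)\Bigl[w\Bigl(\frac{j-t}{i}\Bigr)-w\Bigl(\frac ji\Bigr)\Bigr]dt=O(i^{-2}).
\]
It vanishes unless $j$ is within $4$ of one of $0,2i,-2i$, because otherwise the bracket is affine on $[-4,4]$. The pairs containing a fixed cell thus contribute $O(1+\sum_{i\ge1}i^{-2})=O(1)$ in total.
\end{proof}

\begin{theorem}[Visibility Bound]\label{thm:vis}
Let $Y$ be a set of boundary vertices.
\begin{enumerate}
\item[(a)] There are $O(|Y|\,W\log^2W)$ mutually visible pairs within $Y$.
\item[(b)] There are $O(\sqrt{|Y|N}\,W^{3/2}\log W)$ mutually visible pairs of grid vertices with at least one member in $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
We count segments of slope in $[-1,1]$. The argument uses only that both sides of the map are at most $W$ and have product $N$, so exchanging the axes handles the rest. For each vertex of $Y$, \emph{mark} one blocked cell that touches it.

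Consider a visible pair $u,v$ with $u.x<v.x$. Let $\ell$ be the power of two with $\ell\le v.x-u.x<2\ell$, and choose a multiple $x_0$ of $\ell$ in $[u.x,v.x]$. For each $\ell$ and $x_0$, tile the parameter range $[-1,1]\times\mathbb R$ by boxes of size $\frac1{32\ell}\times\frac1{16}$, called \emph{beams} of scale $\ell$. Assign the pair to the beam containing its line. Within horizontal distance $2\ell$ of $x_0$, two lines of one beam differ vertically by at most $1/8$. Each vertical grid line therefore contains at most one endpoint of the pairs assigned to a given beam.

For a beam $T$, let $A_T^-$ and $A_T^+$ be the sets of left and right endpoints of its pairs that belong to $Y$. We claim that, summing over the beams of scale $\ell$,
\begin{equation}\label{eq:energy}
\sum_T\bigl(|A_T^-|^2+|A_T^+|^2\bigr)=O(\ell\,|Y|\log^2W).
\end{equation}

By symmetry, consider $A_T^+$. Number the columns to the right of $x_0$ by $1,\dots,2\ell$. Let $G_J(a,b)$ be the sum of $\psi(o_c(a,b))$ over the marked cells in columns $1,\dots,J$. Let $v$ be the rightmost member of $A_T^+$ and put $J=v.x-x_0$. Some line of $T$ stays in $F$ from abscissa $x_0$ to $v$. Every blocked cell in columns $1,\dots,J$ has absolute offset at least $1/2$ from this line, and hence at least $3/8$ from every line of $T$. So no term of $G_J$ is negative on $T$.

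All but at most two members of $A_T^+$ have abscissa strictly between $x_0$ and $v.x$. The marked cell of such a member lies in columns $1,\dots,J$. Its absolute offset is at most $1$ from the line of that member's pair, and at most $9/8$ from every line of $T$. It therefore contributes $1$. A cell touches at most two members, so
\[
G_J(a,b)\ge(|A_T^+|-2)/2\qquad\text{for all }(a,b)\in T.
\]

The index $J$ depends on $T$. We remove this dependence by the usual Rademacher--Menshov argument. Every prefix of the columns is a union of $O(\log W)$ dyadic blocks. By Cauchy--Schwarz, $\max_JG_J^2$ is at most $O(\log W)$ times the sum, over all dyadic blocks, of the squared block sums. Each column lies in $O(\log W)$ blocks. If the $2\ell$ columns contain $z$ marked cells, Lemma~\ref{lem:cancel} gives
\[
\int_{-1}^1\int_{\mathbb R}\max_JG_J^2\,db\,da=O(z\log^2W).
\]
A beam has area $1/(512\ell)$, and each marked cell is counted for $O(1)$ values of $x_0$. This proves \eqref{eq:energy} for the beams with $|A_T^+|\ge4$. The remaining beams contribute at most $3\sum_T|A_T^+|=O(\ell|Y|)$, because a vertex is an endpoint in only $O(\ell)$ beams of scale $\ell$.

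A beam holds at most $|A_T^-||A_T^+|$ pairs within $Y$. Summing \eqref{eq:energy} over the powers of two $\ell\le W$ proves (a). For (b), a beam has $O(\ell)$ endpoints in all, so it holds $O(\ell(|A_T^-|+|A_T^+|))$ pairs that meet $Y$. Only $O(N)$ beams of scale $\ell$ hold any pair. By Cauchy--Schwarz and \eqref{eq:energy}, scale $\ell$ contributes $O(\ell\sqrt{N\ell|Y|}\log W)$, and summing proves (b).
\end{proof}

Part (a) is tight up to the logarithms for $H\ge5$. Block every cell whose two coordinates are even. Each interior free row then has $\Omega(W)$ corners on either side, and they all see each other. This gives $\Theta(N)$ corners and $\Omega(NW)$ links.

\subsection{Pieces and Tracks}

We treat the components of $F$ separately, so assume that $F$ is connected. Let $G$ be the plane graph obtained by drawing all links and subdividing them at their intersections. It is used only during preprocessing. Break ties between paths of $G$ by an infinitesimal generic perturbation of its edge lengths. Each pair of vertices then has a \emph{canonical path} $\pi(a,b)$. Subpaths of canonical paths are canonical, so two canonical paths are disjoint or meet in one subpath.

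Call a pair of terminals \emph{proper} if one of them is a corner or if they do not see each other. For a proper pair, $\pi(a,b)$ is a shortest path in $F$ and consists of links.

The canonical paths from one corner to all the others form a plane straight-line tree on the corners. Enclose the map in a large triangle. Complete this tree and the boundary of $F$ to a triangulation whose vertices are the corners and the three new vertices. The outer face counts as a triangle. A face or edge is \emph{free} if it lies in $F$. Otherwise its relative interior avoids $F$, and it is \emph{blocked}. Give each blocked edge length $2N$. Attach each new vertex to a corner by a blocked edge, which yields a spanning tree $\mathcal T$.

The edges outside $\mathcal T$ form a spanning tree of the dual graph, of maximum degree three. Repeatedly deleting a balanced edge gives a binary hierarchy of depth $O(\log N)$. Its nodes are sets of faces, called \emph{pieces}.

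For a piece $S$, let $\Omega(S)$ be the union of the free faces of $S$ and the edges of all faces of $S$. This set is closed and connected. Let $M_S$ be $|S|$ plus the number of terminals and links contained in $\Omega(S)$. On each level of the hierarchy,
\begin{equation}\label{eq:level}
\sum_SM_S=O(M).
\end{equation}
Indeed, corners are counted at most three times per face. Any other terminal lies in at most two faces, and every link has a point that lies in at most two faces.

Suppose that deleting the edge $e$ splits $S$. The cycle $Z$ formed by $e$ and $\mathcal T$ has the two children of $S$ on opposite sides. The set $Z\cap F$ is the union of at most three canonical paths: the free parts of two tree paths, and $e$ if it is free. We call them the \emph{tracks} of $S$.

Let $P$ be a track and let $\sigma$ be its left or right side. A canonical path ending on $P$ \emph{has side $\sigma$} if it enters $P$ from that side. A path that starts on $P$, or first meets $P$ at an endpoint of $P$, is regarded as having both sides.

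\subsection{Key Intervals}

A \emph{crossing type} consists of a piece $S$, a child $S'$, a track $P$ of $S$ and a side $\sigma$. A piece has at most twelve crossing types. We fix one until Section~\ref{sec:alg}.

\begin{definition}[Site and First Move]
For a terminal $v\in\Omega(S)$, let $Q(v)$ be the set of points $q\in P\cap\Omega(S')$ for which there is a proper pair $(v,t)$ such that
\begin{enumerate}
\item $\pi(v,t)\subseteq\Omega(S)$,
\item $q$ is the last point of $\pi(v,t)$ on $Z$, and
\item $\pi(v,q)$ has side $\sigma$.
\end{enumerate}
The members of $Q=\bigcup_vQ(v)$ are the \emph{sites}. The \emph{first move} of $v$ toward $q\in Q(v)$ is the first corner after $v$ on $\pi(v,q)$. If there is none, then $q$ is \emph{direct} for $v$.
\end{definition}

Sites are vertices of $G$, so $|Q|=N^{O(1)}$. Order them along $P$ and build a balanced $B$-ary tree over them, where $B\ge3$ is a parameter. Its nodes are called \emph{intervals}, and its height is $h=O(\log N/\log B)$.

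\begin{definition}[Key Interval]
An interval $I$ is \emph{key} for $v$ if $Q(v)\cap I$ contains a direct site or two sites with different first moves.
\end{definition}

\begin{lemma}[Few Key Intervals]\label{lem:key}
If $v$ is an endpoint of $k$ links contained in $\Omega(S)$, then $O(k+1)$ intervals of each depth are key for $v$.
\end{lemma}

\begin{proof}
A direct site other than $v$ lies on the first link of its path $\pi(v,t)$ and is the last point of that link on $Z$. So there are at most $k+1$ direct sites.

List the first moves toward the other sites in order along $P$. We claim that this list has no subsequence $a,b,a,b$ with $a\ne b$. If $v\in P$, all the paths follow $P$ and the claim is clear. Otherwise, suppose that $q_1<q_2<q_3<q_4$ give such a subsequence. Paths with different first moves share only $v$. The path $\pi(v,q_i)$ meets $P$ in a final subpath, which starts at some point $p_i$. These subpaths are disjoint for consecutive $i$, so $p_1<p_2<p_3<p_4$.

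The paths to $q_1$ and $q_3$ share their first edge. Their union therefore contains a curve from $p_1$ to $p_3$ that avoids $v$ and meets $P$ only at its ends. The other two paths give such a curve from $p_2$ to $p_4$, and the two curves are disjoint. But the sphere cut along $P$ is a disc, and the four ends alternate on side $\sigma$ of its boundary. So the curves meet, a contradiction.

A list over $k$ symbols with no subsequence $a,b,a,b$ has at most $2k$ runs. A key interval contains a direct site or the last and first sites of two consecutive runs. Intervals of the same depth are disjoint, so the lemma follows.
\end{proof}

On an interval that is not key, the distances from $v$ can be read from another terminal.

\begin{lemma}[Anchors]\label{lem:anchor}
If $Q(v)\cap I\neq\emptyset$, then there are a terminal $u\in\Omega(S)$ and a path in $F$ from $v$ to $u$, of some length $g$, such that $I$ is key for $u$ and
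\[
q\in Q(u),\qquad \C(v,q)=g+\C(u,q)\qquad\text{for all }q\in Q(v)\cap I .
\]
\end{lemma}

\begin{proof}
If $I$ is key for $v$, take $u=v$. Otherwise all sites of $Q(v)\cap I$ have the same first move $v'$. For each such site $q$, the suffix $\pi(v',t)$ of its path shows that $q\in Q(v')$. The side is preserved, because $v'$ lies on $P$ or precedes the point where the path enters $P$. Also $\C(v,q)=|vv'|+\C(v',q)$. Repeat from $v'$. The distance to a fixed site of $Q(v)\cap I$ strictly decreases, so the process stops.
\end{proof}

We call $(u,g)$ the \emph{anchor} of $(v,I)$.

\section{Key-Interval Oracle}

A query descends the interval tree, replacing the start by its anchor at each step. We need to evaluate the remaining distance from a site to the target. We also need to discard all but two children of an interval without evaluating them.

\subsection{Target Trees}

Write $\Omega=\Omega(S')$, and let $D$ be the shortest-path distance within $\Omega$. Blocked edges have length $2N$, so $D\ge\C$ on $\Omega\cap F$. The set $\Omega$ lies in a closed side $\Delta$ of $Z$. This side is a disc on the sphere, and the sites lie in order on its boundary.

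\begin{lemma}[Target Trees]\label{lem:trees}
For every site $q$ there is a plane tree $T_q\subseteq\Omega$ of shortest paths from $q$ to all terminals in $\Omega$, with the following property. Let $\prec_q$ be its preorder, started from a direction at $q$ that points out of $\Delta$. Then one structure of size $O(M_S\polylog N)$ returns $D(q,t)$ and the last segment of the tree path to $t$, and decides whether $t\prec_qt'$, in $\polylog N$ time.
\end{lemma}

\begin{proof}
In this proof the three enclosing vertices count as corners and terminals. A \emph{step} into a terminal $v$ is a segment $uv\subseteq\Omega$ from a corner $u$ that is either a blocked edge or a link with no corner in its interior. There are $O(M_S)$ steps. A step of length $\lambda$ is \emph{tight} for $q$ if $D(q,v)=D(q,u)+\lambda$.

Fix an order of the steps, and let $T_q$ enter $v$ by the first tight step. If there is none, a shortest path from $q$ to $v$ contains no corner other than $v$. It is then the segment $qv$, and we use that segment.

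These segments form a plane tree, because every point $x\ne q$ on them is entered from only one direction. If $x$ is a corner, it lies in the interior of no segment, so only its own segment enters it. Suppose that $x$ is not a corner and that two segments enter it from different directions. At most one of them ends at $x$. Following one to $x$ and continuing along the other gives a shortest path that bends at $x$. This is impossible, since $\Omega$ is locally convex there.

Next, no step $uv$ is alternately tight and not tight for four sites in order. Otherwise, join the two tight sites through $u$ and the other two sites through $v$, using shortest paths. The two curves lie in $\Delta$ and have alternating ends, so they meet at a point $x$. Since $x$ lies on a shortest path from a tight site to $u$, we have $D(x,v)=D(x,u)+\lambda$. Since $x$ also lies on a shortest path from a non-tight site to $v$, the step is tight for that site, a contradiction.

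As $q$ runs through the sites, each step thus changes status at most twice. There are $O(M_S)$ parent changes in all. Represent the tree by parent pointers, with one root node standing for $q$, and maintain it as a top tree~\cite{top}. Top trees support links, cuts, path lengths, lowest common ancestors and jumps along a path in logarithmic time. Storing the history of each memory cell~\cite{DSST} makes every version accessible with polylogarithmic overhead. The length of a segment leaving $q$ is computed from coordinates when needed.

To compare $t$ and $t'$, find their lowest common ancestor. If it is one of them, that one comes first. Otherwise compare the two outgoing directions with the incoming one. If the outgoing directions coincide, the nearer node is a non-corner terminal lying on the other segment, and it comes first.
\end{proof}

\subsection{Interval Selection}

\begin{lemma}[Discarding a Class]\label{lem:three}
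Let some sites with real weights $\omega(q)$ be divided into three nonempty classes that are consecutive along $P$. There is a record of constant size with the following property. Given a terminal $t\in\Omega$ and the structure of Lemma~\ref{lem:trees}, one can name in $\polylog N$ time a class whose removal does not change $\min_q\{\omega(q)+D(q,t)\}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the plane graph formed by overlaying the trees $T_q$ of these sites. It is connected, and its site-to-terminal distances equal $D$. Extend each $T_q$ to a shortest-path tree of $\Gamma$. Perturb the weights so that, at every vertex $x$, the values $\omega(q)+\operatorname{dist}_\Gamma(q,x)$ become distinct and all strict inequalities are preserved. The minimizing site \emph{owns} $x$. It also owns every vertex on a shortest path from itself to $x$. It suffices to name a class that does not contain the owner of $t$.

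Outside $\Delta$, add vertices $r_1,r_2,r_3$ and join $r_i$ to the sites of class $i$. Add a triangular face $r_1r_2r_3$, and complete the graph to a simple triangulation. Give $r_i$ color $i$, and color every other vertex by the class of its owner.

A face with all three colors has exactly one edge with colors $\{1,2\}$, and any other face has zero or two. So the number of three-colored faces is even. Besides $r_1r_2r_3$ there is thus another such face $x_1x_2x_3$, where $x_i$ has color $i$. Choose a point $z$ inside it.

If $x_i\ne r_i$, let $q_i$ be the owner of $x_i$. In that case \emph{leg $i$} runs from $r_i$ to $q_i$, along the tree of $q_i$ to $x_i$, and inside the face to $z$. If $x_i=r_i$, leg $i$ runs directly from $r_i$ to $z$. At least one $q_i$ is defined. The legs meet only at $z$, and they cut the complement of the face $r_1r_2r_3$ into three sectors.

For $\{i,j,k\}=\{1,2,3\}$, the closed sector between legs $i$ and $j$ contains no vertex of color $k$. Indeed, such a vertex is joined to $r_k$ by a path of color $k$, which cannot meet the boundary of that sector.

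For each defined $q_i$, the record holds $q_i$, its perturbed weight, and the last terminal, if any, that precedes $z$ in preorder. Here $z$ is regarded as a leaf attached to $x_i$. The record also says which sector lies on the earlier side of leg $i$.

Given $t$, choose the defined $q_i$ that minimizes $\omega(q_i)+D(q_i,t)$. The tree path from $q_i$ to $t$ avoids every other leg $j$. A common vertex would be owned by $q_j$, and then $q_j$ would be better than $q_i$ at $t$. The path therefore ends on leg $i$, or leaves it once and stays in an adjacent sector. One preorder comparison identifies a closed sector containing $t$, and we name the color absent from that sector.
\end{proof}

\begin{lemma}[Selector]\label{lem:selector}
Let weighted sites be divided into at most $B$ nonempty consecutive groups. There is a \emph{selector} of size $B^{O(1)}$ that, given a terminal $t\in\Omega$, returns in $\polylog N$ time at most two groups, one of which contains a minimizer of $\omega(q)+D(q,t)$.
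\end{lemma}

\begin{proof}
While $k\ge3$ groups remain, divide them into three consecutive classes of at least $\lfloor k/3\rfloor$ groups each. Discard one class by Lemma~\ref{lem:three}. At most $4k/5$ groups are left. The records for all possible outcomes form a ternary decision tree of depth $O(\log B)$.
\end{proof}

\subsection{Algorithm Description}\label{sec:alg}

\paragraph{Stored Data}
Assign each terminal to one free face that contains it. For every crossing type, store the interval tree, the structure of Lemma~\ref{lem:trees}, and the following data.
\begin{itemize}
\item For each terminal $v$ with $Q(v)\neq\emptyset$: the anchor of $v$ for the root interval.
\item For each terminal $v$ and each non-leaf interval $I$ that is key for $v$: the anchors of $(v,I')$ for the children $I'$ that meet $Q(v)$, and a selector. The groups of the selector are the nonempty sets $Q(v)\cap I'$, and its weights are $\C(v,q)$.
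\end{itemize}
Each terminal also stores its visibility region in angular order. For every direction in which it sees a corner, it stores the length of the free ray. For every wedge between consecutive such directions, it stores the boundary edge at which the rays stop. This takes $O(M)$ space in total and decides visibility by binary search.

\paragraph{Search}
For an interval $I$ that is key for $v$, define $\Eval(v,I,t)$ as follows. If $I$ is a single site $q$, then $q$ is direct for $v$, and we return $|vq|+D(q,t)$. Otherwise the selector returns at most two children. We return the least value of $g+\Eval(u,I',t)$ over these children $I'$, where $(u,g)$ is the anchor of $(v,I')$.

On a query $(s,t)$, return $|st|$ if $s$ sees $t$. Otherwise consider every crossing type in which $S$ contains the face of $s$, the child $S'$ contains the face of $t$, and $Q(s)\ne\emptyset$. For each, compute $g+\Eval(u,Q,t)$, where $(u,g)$ is the anchor of $s$ for the root interval. Return the least value.

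\subsection{Path Construction}

To report the path, also store the runs of first moves from the proof of Lemma~\ref{lem:key}. The path from $v$ to its anchor for $I$ is recovered by repeatedly looking up the first move toward $I$. The path from the final site to $t$ is read backward from the target tree. Each segment costs $\polylog N$ time.

\section{Theoretical Properties}

We first prove that the oracle is exact and then bound its size.

\begin{theorem}[Optimality]\label{thm:opt}
For all terminals $s$ and $t$, the oracle returns $\C(s,t)$.
\end{theorem}

\begin{proof}
Whenever $I$ is key for $v$, we have
\begin{equation}\label{eq:inv}
\C(v,t)\le\Eval(v,I,t)\le\min_{q\in Q(v)\cap I}\{\C(v,q)+D(q,t)\}.
\end{equation}
At a leaf this follows from $D\ge\C$. At an internal interval, the lower bound follows from induction and the triangle inequality. For the upper bound, a selected child $I'$ contains a minimizing site $q$. By Lemma~\ref{lem:anchor}, its anchor $(u,g)$ has $q\in Q(u)$, so induction gives
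\[
g+\Eval(u,I',t)\le g+\C(u,q)+D(q,t)=\C(v,q)+D(q,t).
\]
In particular, the oracle never underestimates.

Suppose that $s$ does not see $t$, and let $\pi=\pi(s,t)$. Let $S$ be the smallest piece that contains the faces of $s$ and $t$ and satisfies $\pi\subseteq\Omega(S)$. The root piece has both properties. Free faces are convex, so $S$ is not a single face. The path $\pi$ meets the cycle $Z$ of $S$. Otherwise it would lie strictly on one side of $Z$, and the child on that side would contradict the choice of $S$.

Let $q$ be the last point of $\pi$ on $Z$, and let $S'$ be the child containing the face of $t$. Either $q=t$, or the part of $\pi$ after $q$ lies strictly on the side of $S'$. In both cases $\pi(q,t)\subseteq\Omega(S')$, so $D(q,t)=\C(q,t)$. For a suitable track and side, $q\in Q(s)$. By Lemma~\ref{lem:anchor} and \eqref{eq:inv}, this crossing type yields a value of at most $\C(s,q)+\C(q,t)=\C(s,t)$.
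\end{proof}

\begin{theorem}[Space and Query Time]\label{thm:size}
For every map and terminal set, the oracle can be built in polynomial time on a real RAM. It uses $M\cdot N^{o(1)}$ space and answers a query in $\polylog N$ time. A shortest path is reported in an additional $\polylog N$ time per link.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:key}, a crossing type has $O(hM_S)$ pairs $(v,I)$ with $I$ key for $v$. Each takes $B^{O(1)}$ space. Every interval is key for some terminal by Lemma~\ref{lem:anchor}, so this also pays for the interval tree. Lemma~\ref{lem:trees} and \eqref{eq:level} then give total space $MB^{O(1)}\polylog N$.

A query examines $O(\log N)$ crossing types and makes $O(2^h)$ calls in each. Take $B=\lceil N^{1/\log\log N}\rceil$. Then $B=N^{o(1)}$ and $h=O(\log\log N)$, so $2^h=\polylog N$. Every object in the construction is obtained by shortest-path computations and triangulations on graphs of polynomial size.
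\end{proof}

\begin{corollary}\label{cor:main}
On a real RAM, exact any-angle distances can be returned in $\polylog N$ time using
\begin{enumerate}
\item $W\cdot N^{1+o(1)}$ space for queries between boundary vertices, and
\item $W^{3/2}\cdot N^{1+o(1)}$ space for queries between arbitrary grid vertices.
\end{enumerate}
If $W=O(H)$, these bounds are $N^{3/2+o(1)}$ and $N^{7/4+o(1)}$.
\end{corollary}

\begin{proof}
There are $O(N)$ boundary vertices. Bound $M$ by the two parts of Theorem~\ref{thm:vis} and apply Theorem~\ref{thm:size}.
\end{proof}

\paragraph{Finite Precision}
For every fixed $c$, the same space and query bounds hold on a word RAM with $O(\log N)$-bit words and additive error $O(N^{-c})$. Sites have rational coordinates of $O(\log N)$ bits, so direction comparisons are exact. In Lemma~\ref{lem:three}, perturb the weights one at a time by at most $N^{-c-1}$, so that at every vertex of $\Gamma$ all values differ by at least $N^{-c'}$. A constant $c'$ suffices, since each weight must avoid only polynomially many short ranges. Lengths computed to $O(\log N)$ bits then decide every selector comparison correctly. Each discarded class raises the minimum by at most $2N^{-c-1}$, and $O(\log N)$ classes are discarded along a branch of the search.

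\section{Lower Bound}

In the \emph{set disjointness} problem, sets of total size $L$ are preprocessed so that a query can decide whether two given sets intersect. Nearly quadratic space has been conjectured to be necessary for fast queries~\cite{PR,GKLP}. A related space--time trade-off was recently refuted for polynomial query times~\cite{refute}. We use only the following weak assumption: for no $\varepsilon>0$ are space $O(L^{2-\varepsilon})$ and query time $L^{o(1)}$ achievable together on a word RAM. The reduction itself is unconditional, and it places no limit on preprocessing time.

\begin{theorem}[Conditional Tightness]\label{thm:lower}
Fix $\alpha\in(0,1]$ and $\varepsilon>0$. Suppose that every map with $H=\lceil W^\alpha\rceil$ has a word-RAM structure of size $O((W^2H)^{1-\varepsilon})$ that returns the distance between any two corners, with additive error at most $N^{-4}$, in $N^{o(1)}$ time. Then set disjointness has a structure of size $O(L^{2-\varepsilon'})$ with query time $L^{o(1)}$, for some $\varepsilon'>0$.
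\end{theorem}

Crossing one free row with horizontal displacement $b$ costs $\varphi(b)=\sqrt{b^2+1}$. We combine a constant number of such rows so that the cost becomes an almost exact quadratic function of the displacement. Small delays between the rows cancel the higher-order terms, in the way that a compound lens corrects aberrations.

\subsection{Staircases}

A \emph{staircase} with integer gaps $b_1,\dots,b_k\ge1$ has $k+1$ \emph{doors}, which are single free cells in every second row. The left side of door $i+1$ is $b_i$ units to the right of the right side of door $i$. In the row between them, the cells from the column of door $i$ to the column of door $i+1$ are free. The rest of its bounding box is blocked.

The \emph{entry} is the top-left vertex of the first door, and the \emph{exit} is the bottom-right vertex of the last door. The \emph{length} of the staircase is $(k+1)\sqrt2+\sum_i\varphi(b_i)$. This is the length of the path from entry to exit that crosses each door diagonally.

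\begin{lemma}[Delays]\label{lem:delay}
Fix $\gamma,c>0$. For large $m$ there are a number $L_0$ and a family of staircases with equal bounding boxes of sides at most $m^\gamma$, such that every number in $[L_0-1,L_0+1]$ is within $m^{-c}$ of the length of a member.
\end{lemma}

\begin{proof}
Let $a=\lfloor m^{\gamma/5}\rfloor$. A \emph{block of order $k\ge2$} is a list of gaps with two versions. One version contains $a+i$ with multiplicity $\binom ki$ for each even $i$, and the other does so for each odd $i$. The versions have the same number of gaps and the same sum. Their lengths differ by the absolute value $d_k$ of a $k$th finite difference of $\varphi$. Thus $d_k=|\varphi^{(k)}(\xi)|$ for some $\xi\in[a,a+k]$. Differentiating the convergent series $\varphi(x)=x+\frac1{2x}-\frac1{8x^3}+\cdots$ gives $d_k=\Theta(a^{-k-1})$.

Choose a constant $k_0$ with $d_{k_0}\le m^{-c}$. Concatenate $\lceil2/d_2\rceil$ blocks of order $2$ and $\lceil d_{k-1}/d_k\rceil$ blocks of each order $k=3,\dots,k_0$. Start with all the shorter versions. Switching blocks greedily, in increasing order of $k$, approximates any increase in $[0,2]$ to within $d_{k_0}$. There are $O(a^3)$ gaps, each of size $O(a)$, so both sides are $O(a^4)\le m^\gamma$.
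\end{proof}

\subsection{Quadratic Costs}

Let $\kappa(z)=z^2/(1+z)$. For $|z|\le1/2$,
\begin{equation}\label{eq:row}
\varphi(\ell(1+z))=\ell(1+z)+\frac{1-z+\kappa(z)}{2\ell}+O(\ell^{-3}).
\end{equation}

\begin{lemma}[Correction]\label{lem:lens}
For every $K\ge3$ there are polynomials $\lambda_1,\dots,\lambda_{K+1}$ with the following property. Let
\[
E(u_0,\dots,u_{K+2})=\sum_{i=1}^{K+2}\kappa(u_i-u_{i-1})+\sum_{i=1}^{K+1}\lambda_i(u_i).
\]
If $\eta$ is small, $0<\delta\le\eta$ and $|u_0|,|u_{K+2}|\le\eta$, then the minimum of $E$ over $u_1,\dots,u_{K+1}\in\delta\mathbb Z\cap[-3\eta,3\eta]$ is
\[
\frac{(u_{K+2}-u_0)^2}{K+2}+O(\eta^{K+1}+\delta^2).
\]
The constants depend only on $K$.
\end{lemma}

\begin{proof}
We use polynomials with no terms of degree below three. For any such choice, the quadratic part of $E$ is $\sum_i(u_i-u_{i-1})^2$. Near the origin, $E$ is therefore strictly convex in the inner variables $u_1,\dots,u_{K+1}$. By the implicit function theorem, its real minimizer is analytic in $(u_0,u_{K+2})$ and satisfies
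\[
u_i=\Lambda_i+O(\eta^2),\qquad \Lambda_i=u_0+\frac{i}{K+2}(u_{K+2}-u_0).
\]
The minimum value $V(u_0,u_{K+2})$ is analytic, with leading term $(u_{K+2}-u_0)^2/(K+2)$.

Add $\sum_ic_iu_i^k$ to $E$, where $3\le k\le K$. The change in $V$ lies between the values of this sum at the old and new minimizers. It thus equals $\sum_ic_i\Lambda_i^k+O(\eta^{k+1})$. The $K+1$ linear forms $\Lambda_i$ are pairwise non-proportional, so by the Vandermonde determinant their $k$th powers span the binary forms of degree $k$. We can therefore cancel the degree-$k$ part of $V$ without changing lower degrees. Do so for $k=3,\dots,K$.

Finally, the real minimizer lies in $[-2\eta,2\eta]^{K+1}$, and the gradient in the inner variables vanishes there. Rounding it to $\delta\mathbb Z$ stays in the allowed range and costs $O(\delta^2)$.
\end{proof}

\begin{lemma}[Quadratic Strip]\label{lem:strip}
Fix $\gamma\in(0,1/4)$ and let $m$ be large. Let $w_1,w_2$ be integer-valued functions of absolute value at most $m^2$, defined on nonempty sets of integers in $[-m,m]$. Put
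\[
\Phi(x_0,x_3)=\min_{x_1,x_2}\Bigl\{\sum_{i=1}^3(x_i-x_{i-1})^2+w_1(x_1)+w_2(x_2)\Bigr\}.
\]
There is a map of width $O(m^{1+2\gamma})$ and height $O(m^\gamma)$, with corners $s_x,t_x$ for all integers $|x|\le m$, such that $\Phi(x_0,x_3)$ can be computed in constant time from any estimate of $\C(s_{x_0},t_{x_3})$ with error at most $m^{-4}$.
\end{lemma}

\begin{proof}
Choose $K$ with $\gamma(K+1)>2+2\gamma$, and let $R$ be a large integer constant fixed below. Set
\[
p=\lceil m^\gamma\rceil+1,\quad \ell=\lceil Rp\,m^{1+\gamma}\rceil,\quad \delta=\frac p\ell,\quad \eta=R\delta m,\quad \mu=\frac{R^2\delta^2}{K+2}.
\]
Then $\eta\le m^{-\gamma}$ and $\eta^{K+1}=o(\delta^2)$. Take staircases from Lemma~\ref{lem:delay} with precision $\ell^{-3}$, and let $\beta$ be their common width. A staircase has \emph{delay} $\theta$ if its length is within $\ell^{-3}$ of $L_0+\theta$.

The map has layers $0,\dots,3(K+2)$ from top to bottom. Consecutive layers are separated by one free row, a \emph{corridor}. Each layer is blocked except for its staircases. A staircase with coordinate $u\in\delta\mathbb Z$ in layer $r$ starts at abscissa $\ell+r(\ell+\beta)+\ell u$. Staircases of one layer are then separated by blocked columns. The horizontal displacement from the exit of $u$ to the entry of $u'$ in the next layer is $\ell(1+u'-u)$. The layers are filled as follows.
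\begin{itemize}
\item The first and last layers have a staircase at $u=R\delta x$ for each $|x|\le m$. Let $s_x$ be its exit in the first layer and $t_x$ its entry in the last.
\item For $j=1,2$, layer $j(K+2)$ has a staircase at $u=R\delta x$ with delay $\mu w_j(x)/(2\ell)$, for each $x$ in the domain of $w_j$.
\item For $j=0,1,2$ and $1\le i\le K+1$, layer $j(K+2)+i$ has a staircase with delay $\lambda_i(u)/(2\ell)$ at each $u\in\delta\mathbb Z\cap[-3\eta,3\eta]$.
\end{itemize}
All delays lie in $[-1,1]$, and the map has the stated dimensions.

Corridors are convex, so a shortest path from $s_{x_0}$ to $t_{x_3}$ meets each in a single segment. It therefore traverses exactly one staircase of each intermediate layer. Fix these staircases, and consider the polygonal path through the points at which it crosses the tops and bottoms of the doors. Its horizontal displacement is at most $1$ inside a door and at least $1$ between doors. Since $\varphi$ is convex, moving each top crossing to the left end of its door, and each bottom crossing to the right end, does not increase the length. The resulting path is free. Hence $\C(s_{x_0},t_{x_3})$ is the minimum, over all choices of staircases, of the sum of their lengths and of the corridor terms $\varphi(\ell(1+u'-u))$.

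Apply \eqref{eq:row}. The terms linear in $z=u'-u$ telescope. Applying Lemma~\ref{lem:lens} to the three groups of layers gives
\[
2\ell\bigl(\C(s_{x_0},t_{x_3})-c_0-c_1(x_3-x_0)\bigr)=\mu\,\Phi(x_0,x_3)+O(\eta^{K+1}+\delta^2+\ell^{-2}),
\]
where $c_0$ and $c_1$ do not depend on the query. For large $m$ the error is $O(\delta^2)$, with a constant independent of $R$. Choose $R$ so that it is at most $\mu/4$. Since $\gamma<1/4$, we also have $\ell m^{-4}=o(\mu)$. Dividing by $\mu$ and rounding therefore recovers the integer $\Phi(x_0,x_3)$.
\end{proof}

\subsection{Encoding Sets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first encode nonempty sets $A_0,\dots,A_{\nu-1}$ and $A'_0,\dots,A'_{\nu-1}$ over $\{0,\dots,U-1\}$ in one strip with $m=4U\nu$. Define
\[
w_1(2Ui+u)=-u^2\quad(u\in A_i),\qquad w_2(2Uj+u)=-u^2\quad(u\in A'_j).
\]
To test $A_i$ against $A'_j$, put $x_0=2U(2i-j)$, $x_3=2U(2j-i)$ and $z=2U(j-i)$. Write $x_1=2Ui+a$ and $x_2=2Uj+b$, and let $\bar a,\bar b\in[0,U)$ be the residues of $a,b$ modulo $2U$. The three differences are $z+a$, $z+b-a$ and $z-b$. The expression minimized in $\Phi$ is thus
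\[
3z^2+(a^2-\bar a^2)+(b^2-\bar b^2)+(a-b)^2 .
\]
We have $|a|\ge\bar a$, with equality only when $a=\bar a$, and likewise for $b$. Therefore $\Phi(x_0,x_3)=3z^2$ exactly when $A_i\cap A'_j\ne\emptyset$.

Now take arbitrary nonempty sets of total size $L$. Let $\gamma>0$ be small and put $\tau=\lceil L^\gamma\rceil$. Tabulate the answers for all pairs that involve a set of size greater than $\tau$. This takes $O(L^{2-\gamma})$ space.

A random function into a universe of size $U=2\tau^2$ keeps two disjoint remaining sets disjoint with probability at least $1/2$. Hence there are $O(\log L)$ functions such that two remaining sets intersect exactly when their images intersect under all of them.

Divide the remaining sets into $O(L/\nu)$ groups of at most $\nu=\lceil L^{2/(2+\alpha)}\rceil$ sets. Build one strip for each function and each pair of groups. There are $O(\nu^\alpha\log L)$ strips. Stack them with blocked rows between them, and pad with blocked cells so that $H=\lceil W^\alpha\rceil$. This is possible with $W=\nu L^{O(\gamma)}$, where the constant depends on $\alpha$. Thus $W^2H=L^{2+O(\gamma)}$.

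For small enough $\gamma$, the assumed structure for this map has size $O(L^{2-\varepsilon})$. Since $N\ge m$, its answers are accurate enough for Lemma~\ref{lem:strip}. A disjointness query takes $O(\log L)$ distance queries, so $\varepsilon'=\min\{\varepsilon,\gamma\}$ works.
\end{proof}

Under the set-disjointness assumption, the case $\alpha=1$ excludes space $O(N^{3/2-\varepsilon})$ with subpolynomial query time on square maps. Letting $\alpha$ tend to zero excludes a bound $O(N^{2-\varepsilon})$ valid for all shapes. Some restriction on the aspect ratio is therefore necessary for truly subquadratic space.

\section{Conclusion and Future Work}

On square maps, the visibility graph has $O(N^{3/2}\log^2N)$ edges, and key intervals store exact distances in space almost proportional to it. For queries between boundary vertices, this determines the space exponent under a weak set-disjointness assumption. It is $3/2$ for any-angle movement, compared with $1$ for 4- and 8-connected movement.

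Two gaps remain. For arbitrary grid vertices, the exponent lies between the conditional bound $3/2$ and the upper bound $7/4$. Any improvement of Theorem~\ref{thm:vis}(b) on square maps lowers the latter directly. Also, we have shown only that preprocessing takes polynomial time. Building the oracle in time close to its size, as is now possible for planar graphs~\cite{MP}, would be the first step toward a practical version.

\end{document}
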